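# The Sharp Stopping Index for Strong Separation by Step Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm (B) of López, Wu, Ling and Qi tries to separate two bounded sets in $L_p([a,b])$, $1<p<\infty$, by step functions on the uniform partitions with $1,2,3,\dots$ cells. We determine how many failures are needed, in the worst case, to certify that strong separation is impossible. We assume that the sets lie in a space of continuous functions of dimension at most $m$ whose nonzero elements have at most $d$ zeros. The answer is $\min\{d,m\sqrt d\}$, up to absolute constant factors, for all $m$ and $d$. Any scheme with nested uniform partitions needs more than $d$ cells in the worst case, even for $m=1$. For polynomials of degree at most $d$ we also give a stopping criterion with explicit constants.

*Keywords:* Strong separation, stopping criterion, Chebyshev spaces, Farey fractions, large sieve

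*2020 Mathematics Subject Classification:* 90C48, 41A50, 11B57, 11N35

## 1. Introduction

A method that searches for a separating hyperplane in finite-dimensional subspaces of the dual can confirm success as soon as it occurs. To report that no such hyperplane exists, it needs a stopping criterion.

Let $F$ and $G$ be nonempty bounded subsets of $L_p([0,1])$, $1<p<\infty$; any other interval reduces to this one by an affine change of variable. Let $p'$ be the conjugate exponent and $\theta$ the null vector. By [5], the sets can be strongly separated exactly when the value $v(P)$ of the following problem is negative:

$$\begin{array}{lll}(P)&\text{Inf}&\beta-\alpha\\ &\text{s.t.}&\int_0^1 fu\,dt+\alpha\le0,\ f\in F,\\ &&\int_0^1 gu\,dt+\beta\ge0,\ g\in G,\\ &&\|u\|_{p'}\le1,\ \alpha,\beta\in\mathbb R.\end{array}$$

Let $\widetilde E_k$ be the space of functions that are constant on each cell $](i-1)/k,\,i/k[$, and let $(\widetilde P_k)$ be $(P)$ with $u$ restricted to $\widetilde E_k$. Algorithm (B) of [9] solves $(\widetilde P_1),(\widetilde P_2),\dots$ until it finds a negative value. This happens eventually if $v(P)<0$, but it may take arbitrarily long [9, Proposition 3.2 and Example 3.9].

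The spaces $\widetilde E_k$ are not nested, so a failure at step $k$ carries information that later steps do not repeat. The stopping criteria in [9] use only the last step. We ask how much is gained by using all of them.

**Definition 1.1.** For positive integers $m,d$, let $\mathcal V(m,d)$ be the family of subspaces of $C([0,1])$ of dimension at most $m$ whose nonzero elements have at most $d$ zeros in $]0,1[$. The *stopping index* $\kappa(m,d)$ is the least $N$ such that

$$v(\widetilde P_1)=\dots=v(\widetilde P_N)=0\ \Longrightarrow\ v(P)=0\tag{1}$$

for every $V\in\mathcal V(m,d)$ and all nonempty bounded $F,G\subset V$.

For instance, $\mathcal V(m,d)$ contains every $m$-dimensional subspace of a Chebyshev space of dimension $d+1$. This covers polynomials of degree at most $d$, and combinations of $d+1$ fixed real exponentials.

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that, for all $m,d\ge1$,*

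$$c\min\{d,m\sqrt d\}\le\kappa(m,d)\le C\min\{d,m\sqrt d\}.$$

*The lower bound is attained with $F=\{\theta\}$ and $G$ a set of at most $m$ polynomials, whose degrees may exceed $d$.*

So trying every partition improves the order of the elementary bound $d+1$ precisely when $m=o(\sqrt d)$.

The closest earlier result is [9, Proposition 3.11], a criterion in $L_2$ based on total variation and on the conditioning of a basis. Its hypotheses differ from ours. By [9, (26)], it asks for more than $4d^2$ steps whenever $\operatorname{span}(F\cup G)$ contains the shifted Chebyshev polynomial of degree $d$.

A related question arises for *subspace designs*. Guruswami and Kopparty [6] consider disjoint geometric progressions of length $k\ge m$ with a common ratio. They show that at most $md/(k-m+1)$ of them can fail to be uniqueness sets for an $m$-dimensional space of polynomials of degree at most $d$; see also [3, Theorem 2.8]. Their determinant argument depends on the common ratio and on the polynomial structure. Our grids have different steps, and we assume only a bound on the number of zeros. The analogy would suggest the order $\sqrt{md}$, which Theorem 1.2 rules out.

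Section 2 reformulates (1) and treats the elementary cases. Section 3 proves the upper bound and Section 4 the lower bound. We write $\mathrm e(x)=\exp(2\pi ix)$ and use $\varphi$ for Euler's function. The set $\mathcal F_N$ consists of the fractions in $[0,1]$ with denominator at most $N$. All constants implied by $O$ and $\ll$ are absolute.

## 2. Blind partitions

We call $k$ *blind* for $V$ if some nonzero $h\in V$ is orthogonal to $\widetilde E_k$. Equivalently, the primitive $H(t)=\int_0^th$ vanishes on the grid $\Gamma_k=\{0,1/k,\dots,1\}$. Every divisor of a blind integer is blind.

**Lemma 2.1.** *Let $V\subset L_p([0,1])$ be finite-dimensional. Then (1) holds for all nonempty bounded $F,G\subset V$ if and only if some $k\le N$ is not blind for $V$. If (1) can fail, it fails with $F=\{\theta\}$ and $|G|=\dim V$.*

*Proof.* The sufficiency is the argument of [9, Proposition 2.1]. If $k$ is not blind, every linear functional on $V$ is represented by an element of $\widetilde E_k$. After scaling, a feasible point of $(P)$ with $\beta<\alpha$ therefore yields one of $(\widetilde P_k)$.

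Conversely, suppose that $h_k\in V\setminus\{\theta\}$ is orthogonal to $\widetilde E_k$ for each $k\le N$. Choose $u\in L_{p'}$ with $\int h_ku\ne0$ for all these $k$, and rescale so that $\int h_ku=1$. Let $G$ be the vertex set of a simplex in $\{h\in V:\int hu=1\}$ that contains every $h_k$, and let $F=\{\theta\}$. Then $v(P)<0$. A feasible point of $(\widetilde P_k)$ has $\alpha\le0$ because $\theta\in F$, and $\beta\ge0$ because $h_k\in\operatorname{conv}G$. Hence $v(\widetilde P_k)=0$. □

**Proposition 2.2.** *We have $\kappa(m,d)\le d+1$. Moreover, $\kappa(1,d)$ is the least $N$ with $\sum_{k\le N}\varphi(k)>d$. In particular, $\kappa(1,d)>\sqrt d$ and $\kappa(1,d)\sim\pi\sqrt{d/3}$ as $d\to\infty$.*

*Proof.* A continuous function orthogonal to $\widetilde E_k$ vanishes somewhere in each of the $k$ open cells. So no $k>d$ is blind.

If $1,\dots,N$ are blind for $\mathbb Rh$, the primitive of $h$ vanishes on $\mathcal F_N$. Then $h$ has at least $|\mathcal F_N|-1=\sum_{k\le N}\varphi(k)$ zeros in $]0,1[$. The derivative of $\prod_{s\in\mathcal F_N}(t-s)$ attains this number. Finally, the sum is at most $N^2$ and is asymptotic to $3N^2/\pi^2$. □

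**Remark 2.3.** For $k\le d$, the derivative of $\prod_{s\in\Gamma_k}(t-s)$ spans a space in $\mathcal V(1,d)$ for which all divisors of $k$ are blind. Hence a scheme with nested uniform partitions cannot guarantee an answer until it uses more than $d$ cells.

For polynomials, a variant of the determinant in [6] gives an explicit criterion.

**Proposition 2.4.** *Let $V$ be an $m$-dimensional space of polynomials of degree at most $d$. If $\mathcal F_N$ has more than $m(d+1-m)$ points in $]0,1/m]$, then (1) holds for all nonempty bounded $F,G\subset V$.*

For fixed $m$, the least such $N$ is asymptotic to $\pi m\sqrt{d/3}$.

*Proof.* Let $H_1,\dots,H_m$ be a basis of the primitives, and put $\Delta(t)=\det(H_i(jt))_{i,j=1}^m$. A change of basis multiplies $\Delta$ by a nonzero constant.

Take first a basis with distinct orders of vanishing $n_i\ge1$ at $0$. Since $\det(j^{n_i})\ne0$ by Descartes' rule of signs, $\Delta$ is nonzero and vanishes at $0$ to order $\sum n_i\ge m(m+1)/2$. A basis with distinct degrees shows that $\deg\Delta\le m(d+1)-m(m-1)/2$. So $\Delta$ has at most $m(d+1-m)$ nonzero roots.

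If $k$ is blind and $t\in\Gamma_k\cap\,]0,1/m]$, then $t,2t,\dots,mt\in\Gamma_k$, and so $\Delta(t)=0$. Thus $1,\dots,N$ cannot all be blind. □

**Example 2.5.** Let $\phi_j$ be the derivative of $\sin2\pi jt$, and take

$$F=\{\phi_1,\dots,\phi_n\},\qquad G=\{\phi_{2n},\phi_{3n},\dots,\phi_{(n+1)n}\}.$$

These $2n$ functions are linearly independent, so $v(P)<0$. Their span belongs to $\mathcal V(2n,2n^2+2n)$. The differences $ln-i$ of the indices fill $n^2$ consecutive integers, so each $k\le n^2$ divides one of them. Then $\phi_{ln}-\phi_i$ is orthogonal to $\widetilde E_k$, and $v(\widetilde P_k)=0$.

This is the familiar baby-step giant-step covering; for related coverings of integers, see [7]. It gives the lower bound of Theorem 1.2 when $m$ is of order $\sqrt d$.

## 3. A stopping criterion

Evaluation of the primitives defines a curve in projective space. The bound on zeros makes this curve short. A blind $k$ forces it to meet a fixed hyperplane at every time in $\Gamma_k$. We shall show that, for a suitable Euclidean structure, the hyperplanes met during a typical short time interval are too evenly spread for a short curve.

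Identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1[$. Fix a smooth $\psi\ge0$ supported in $[-1/2,1/2]$ with integral $1$. For $X\ge1$ put $K(s)=\sum_{j\in\mathbb Z}X\psi(X(s+j))$. We use two classical facts.

* *The large sieve* [10]. If the points $x_j\in\mathbb T$ are $\delta$-separated and $l$ runs over $M$ consecutive integers, then $\sum_l|\sum_jb_j\mathrm e(lx_j)|^2\le(M+\delta^{-1})\sum_j|b_j|^2$. Applied to each coordinate, this extends to vectors $b_j$.
* *Integers without small prime factors* [12, Chapter III.6]. For large $y$ and $x\ge y^2$, the number of positive integers up to $x$ with no prime factor $\le y$ lies between two positive constant multiples of $x/\log y$.

**Lemma 3.1.** *There is a constant $v_0$ with the following property. Suppose that $X\le N^2$ and $v:=\min\{X/N,N^{1/8}\}\ge v_0$. Then there are finitely many nonempty sets $T_i\subset\Gamma_{k_i}\cap[0,1[$, with $k_i\le N$, such that:*

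(i) $\sum_i|T_i|\gg N^2$;

(ii) *for all vectors $\Lambda_i$ in a Euclidean space, the function $S(s)=\sum_i\sum_{t\in T_i}K(s-t)\Lambda_i$ satisfies*

$$\int_{\mathbb T}\Big\|S(s)-\sum_i|T_i|\Lambda_i\Big\|^2ds\ll X\sum_i|T_i|\,\|\Lambda_i\|^2.$$

*Proof.* Let $\mathcal G$ be the set of integers in $]N/v,N]$ with no prime factor $\le v^3$. The indices are the pairs $i=(g,q)$ with $g\in\mathcal G$, $q\ge1$ and $k_i:=gq\le N$. Put

$$T_{g,q}=\{t\in\mathbb T:\ gt\text{ has order exactly }q\},\qquad\text{so that}\quad|T_{g,q}|=g\varphi(q).$$

Since $N/v\ge v^6$, partial summation gives $\sum_{g\in\mathcal G}1/g\ge c_1-O(1/\log v)$ for a constant $c_1>0$. Therefore $\sum_i|T_i|\gg\sum_gg(N/g)^2\gg N^2$ when $v_0$ is large. This proves (i).

We claim that, for $Y\ge1$, an integer $n$ with $0<|n|\le YX$ has at most $64Y^3$ divisors $g\in\mathcal G$.

Suppose first that $v=X/N$, so that $|n|/g<Yv^2$. If $Y\le v$, then $g$ must be the product of all the prime factors of $n$ exceeding $v^3$, counted with multiplicity, and so it is unique. If $Y>v$, there are at most $Yv^2\le Y^3$ possible cofactors.

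Suppose next that $v=N^{1/8}$. Then $|n|\le Yv^{16}$ has at most $6+\log_2Y$ prime factors exceeding $v^3$. It therefore has at most $64Y$ divisors in $\mathcal G$. The claim follows.

The mean of $S$ is $\sum_i|T_i|\Lambda_i$, and its $n$th Fourier coefficient is $\widehat\psi(n/X)\,b(n)$, where

$$b(n)=\sum_{g\in\mathcal G,\ g\mid n}gB_g(n/g),\qquad B_g(l)=\sum_{q\le N/g}\Lambda_{g,q}\sum_{\substack{a\bmod q\\(a,q)=1}}\mathrm e(-la/q).$$

The fractions occurring in $B_g$ are $(g/N)^2$-separated, and $1\le(N/g)^2\le vN/g\le X/g$. The claim, the Cauchy–Schwarz inequality and the large sieve give

$$\sum_{0<|n|\le YX}\|b(n)\|^2\le64Y^3\sum_gg^2\,\frac{4YX}{g}\sum_q\varphi(q)\|\Lambda_{g,q}\|^2=256\,Y^4X\sum_i|T_i|\,\|\Lambda_i\|^2.$$

Since $|\widehat\psi(y)|\ll(1+|y|)^{-3}$, summing over $Y=1,2,4,\dots$ and applying Parseval's identity proves (ii). □

The next lemma is the known theorem on radial isotropic position [8, 1, 4]. We include the proof of the form that we need. The symbol $\xi\otimes\xi$ denotes the operator $y\mapsto\langle\xi,y\rangle\xi$.

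**Lemma 3.2.** *Let $H_i$ be a finite nonempty family of nonzero vectors in a real space $W$ of dimension at most $m$, with weights $w_i>0$. There are a nonzero subspace $W'$, an inner product on $W'$, and a number $\mu\ge\frac1m\sum_iw_i$ such that*

$$\sum_{H_i\in W'}w_i\,\xi_i\otimes\xi_i=\mu I,\qquad\text{where }\xi_i=H_i/|H_i|.$$

*Proof.* For a subspace $Z$, let $w(Z)$ be the total weight of the $H_i$ in $Z$. Let $\mu$ be the maximum of $w(Z)/\dim Z$ over nonzero $Z$. Let $W'$ be a maximizer of least dimension $n$, with any Euclidean norm. We minimize

$$\Phi(A)=\sum_{H_i\in W'}w_i\log|AH_i|$$

over the operators on $W'$ of determinant $1$. By polar decomposition, it suffices to consider positive definite $A$.

Take a minimizing sequence with eigenvalues $e^{a_1}\le\dots\le e^{a_n}$, so that $\sum a_l=0$. We may assume that the corresponding orthonormal eigenbases converge. Let $Z_l$ be the span of the first $l$ limit vectors. If $H_i\in Z_l\setminus Z_{l-1}$, then $\log|AH_i|\ge a_l-\text{const}$ far enough along the sequence. Summation by parts gives

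$$\Phi(A)\ge\sum_{l<n}(a_{l+1}-a_l)\,(l\mu-w(Z_l))-\text{const}.$$

Each factor $l\mu-w(Z_l)$ is positive by the choice of $W'$. So the sequence is bounded, and a minimizer $A$ exists.

Use $|A\,\cdot|$ as the new norm. Differentiating $\Phi(e^{sB}A)$ at $s=0$, for symmetric $B$ of trace zero, shows that $\sum w_i\xi_i\otimes\xi_i$ is a multiple of $I$. Its trace is $n\mu$. □

**Proposition 3.3 (Stopping criterion).** *Let $W\subset C([0,1])$ have dimension at most $m$, and let its nonzero elements have at most $d$ zeros in $[0,1]$. Suppose that, for each $k\le N$, some nonzero $H_k\in W$ vanishes on $\Gamma_k$. Then $N\ll m\sqrt d$.*

*Proof.* Clearly $N<d$. Put $X=C_0d$, where $C_0\ge15$ is a large constant. We may assume that $N^2\ge X$. Then $\min\{X/N,N^{1/8}\}\ge C_0^{1/16}\ge v_0$, so Lemma 3.1 applies.

Apply Lemma 3.2 to the vectors $H_{k_i}$ with weights $|T_i|$. This gives $W'$, unit vectors $\xi_i$, and $\mu\gg N^2/m$. From now on we keep only the indices with $H_{k_i}\in W'$. These vectors span $W'$. Define

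$$S(s)=\sum_i\sum_{t\in T_i}K(s-t)\,\xi_i\otimes\xi_i.$$

Its mean is $\mu I$, and $\sum_i|T_i|=\mu\dim W'$. Lemma 3.1(ii), with the Hilbert–Schmidt norm and with $\Lambda_i=0$ for the discarded indices, gives

$$\int_{\mathbb T}\|S(s)-\mu I\|_{HS}^2\,ds\ll Xm\mu.\tag{2}$$

Define $x(t)\in W'$ by $\langle x(t),H\rangle=H(t)$ for $H\in W'$. The curve $x$ is continuous and vanishes at no more than $d$ points, one of which is $0$. Elsewhere put $y=x/|x|$. Note that $\langle\xi_i,y(t)\rangle=0$ for each $t\in T_i$ at which $y$ is defined.

The total length of $y$ is at most $\pi d$, by Crofton's argument. Indeed, let $H$ be uniformly distributed on the unit sphere of $W'$. The probability that $H(t)H(t')<0$ is $1/\pi$ times the angle between $y(t)$ and $y(t')$. Over any family of nonoverlapping intervals $[t,t']$, at most $d$ of these events occur together.

Let $J_s\subset\mathbb T$ be the closed arc of length $1/X$ centred at $s$. Call $s$ *good* if $x$ has no zero in $J_s$ and the length of $y$ over $J_s$ is at most $1/2$. By Fubini's theorem and Markov's inequality, the remaining $s$ have measure at most $(d+2\pi d)/X<1/2$.

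Fix a good $s$. List $s$ and the points of $J_s\cap\bigcup_iT_i$ in increasing order, and let $\Delta_l$ be the successive increments of $y$ along this list. Then $\sum_l|\Delta_l|\le1/2$. For $t\in T_i\cap J_s$,

$$|\langle\xi_i,y(s)\rangle|=|\langle\xi_i,y(s)-y(t)\rangle|\le\sum_l|\langle\xi_i,\Delta_l\rangle|.$$

Minkowski's inequality now yields

$$\langle S(s)y(s),y(s)\rangle^{1/2}\le\sum_l\langle S(s)\Delta_l,\Delta_l\rangle^{1/2}\le\tfrac12\|S(s)\|_{op}^{1/2}.$$

So the least eigenvalue of $S(s)$ is at most a quarter of the greatest. This forces $\|S(s)-\mu I\|_{op}\ge3\mu/5$.

The integral in (2) is therefore at least $\mu^2/8$. Hence $\mu\ll Xm$, and $N^2\ll m\mu\ll m^2d$. □

## 4. Sharpness of the criterion

We now construct spaces for which all $k\le N$ are blind. We first build a finite sequence of functionals with few sign changes, indexed by the Farey fractions. The following lemma converts such a sequence into polynomials. It uses the familiar device of successively dominant monomials, as in Viro's patchworking.

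**Lemma 4.1.** *Let $U$ be a finite-dimensional real space, let $0<t_1<\dots<t_n\le1$, and let $X_1,\dots,X_n\in U^*$. Suppose that $d<n-1$ and*

$$\#\{i<n:\ X_i(f)X_{i+1}(f)\le0\}\le d\quad\text{for all }f\in U\setminus\{0\}.\tag{3}$$

*Then there is an injective linear map $\Theta$ from $U$ to the polynomials vanishing at $0$ with two properties. Each $\Theta f(t_i)$ is a positive multiple of $X_i(f)$, and $(\Theta f)'$ has at most $d$ positive zeros when $f\ne0$.*

*Proof.* By compactness of the unit sphere of $U$, condition (3) persists under small perturbations of the $X_i$.

Put $t_0=0$, choose $s_i\in\,]t_{i-1},t_i[$, and set $\phi_i(t)=t^i/(s_1\cdots s_i)$. Then $\phi_i(t_j)<\phi_j(t_j)$ for $i\ne j$. So the matrix of the system

$$\sum_i\big(\phi_i(t_j)/\phi_j(t_j)\big)^M\,Y_i=X_j,\qquad j=1,\dots,n,$$

tends to the identity as the integer $M$ tends to infinity. For large $M$, its solution $(Y_i)$ satisfies (3).

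Put $\Theta f=\sum_iY_i(f)\phi_i^M$. For $f\ne0$, the coefficients are not all zero, because $d<n-1$, and they have at most $d$ sign changes. Apply Descartes' rule to the derivative. □

For the rest of the section, $r$ is a sufficiently large prime, $L=r^2$ and $D=300r$. The integers

$$b_a=2ra+(a^2\bmod r),\qquad0\le a<r,$$

form the Sidon set of Erdős and Turán [2]: the sum $b_a+b_{a'}$ determines $\{a,a'\}$. Their consecutive gaps lie between $r$ and $3r$. Put

$$\Omega=\{\pm(1/2+b_a/L):\ 0\le a<r\}.$$

The $2r$ elements of $\Omega$ are $1/r$-separated and satisfy $1/2\le|\omega|<5/2$. Their differences belong to $L^{-1}\mathbb Z$, and each nonzero difference occurs at most four times.

Let $U$ be the space of real functions

$$f=T+R,\qquad T(x)=\sum_{\omega\in\Omega}\gamma_\omega(f)\,\mathrm e(\omega x),\qquad R\text{ a polynomial of degree at most }D.$$

Write $[f]=\max_\omega|\gamma_\omega(f)|$. We have $\dim U\le303r$, and

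$$\text{each nonzero }f\in U\text{ has at most }31L\text{ zeros in }[-2L,2L].\tag{4}$$

This is clear if $T=0$. Otherwise $f^{(D+1)}$ is a nonzero trigonometric polynomial of period $2L$ and degree less than $5L$. It has at most $30L$ zeros in that interval, counted with multiplicity, and Rolle's theorem gives (4).

The Sidon property prevents an element of $U$ from being very small on a large set. The combination of shifts with a Hilbert–Schmidt estimate in the next proof follows an idea from Nazarov's work on lacunary series [11].

**Lemma 4.2.** *If $f\in U$ and $[f]>0$, the set $E=\{x\in[-L,L]:|f(x)|\le e^{-r}[f]\}$ has $O(L)$ components and measure $O(Lr^{-1/4})$.*

*Proof.* Assume that $[f]=1$. The bound on components follows from (4) applied to $f\pm e^{-r}$.

Put $j=\lfloor r^{1/4}\rfloor$ and $z_\omega=\mathrm e(\omega/r)$, and let $\tau$ be the shift by $1/r$. The $z_\omega$ are $4r^{-2}$-separated.

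**Step 1.** Let $S(x)=\sum_{\omega\in\Omega}\sigma_\omega\mathrm e(\omega x)$ with $\max|\sigma_\omega|=1$. We show that

$$M(x):=\max_{0\le i<j}|S(x+i/r)|\ge r^{-6j}\tag{5}$$

on $[-L,L]$, outside a set of measure $O(L/j)$.

For a polynomial $B$ of degree less than $j$, let $\|B\|$ be the sum of the moduli of its coefficients. Then

$$B(\tau)S(x)=\sum_\omega\sigma_\omega B(z_\omega)\,\mathrm e(\omega x),\qquad|B(\tau)S(x)|\le\|B\|\,M(x).$$

Let $\nu_1,\dots,\nu_j$ be the frequencies of the $j$ largest coefficients, in decreasing order of modulus. The Lagrange polynomials for the nodes $z_{\nu_1},\dots,z_{\nu_j}$ have norm at most $r^{2j}$.

If $|\sigma_{\nu_j}|<r^{-3j}$, take for $B$ the first Lagrange polynomial. Then $|B(\tau)S|\ge1-2r\cdot r^{-j}\ge1/2$ everywhere, and (5) follows.

Otherwise, choose $B_1,\dots,B_j$ of degree less than $j$ such that the vectors $(\sigma_\omega B_l(z_\omega))_{\omega\in\Omega}$ are orthonormal. Their values at the nodes are at most $r^{3j}$ in modulus, so $\|B_l\|\le jr^{5j}$. We have

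$$\Psi(x):=\sum_l|B_l(\tau)S(x)|^2=\sum_{\omega,\omega'}\Pi_{\omega\omega'}\,\mathrm e((\omega-\omega')x),$$

where $\Pi$ is an orthogonal projection of rank $j$. On $[-L,L]$, the function $\Psi$ has mean $j$ and variance at most $4\|\Pi\|_{HS}^2=4j$. So $\Psi\ge j/2$ outside a proportion $16/j$ of that interval. This implies (5).

**Step 2.** Put $s=j^2$ and $\rho=(s+j)/r\le2r^{-1/2}$. Let $\zeta$ run over the complex zeros of $R$ with multiplicity, taking none if $R=0$. Let $E'$ consist of the points $x$ such that $[x,x+\rho]\subset E$ and

$$\sum_\zeta|\xi-\zeta|^{-1}\le r^{-1/2}\quad\text{for all }\xi\in[x,x+\rho].\tag{6}$$

The first requirement removes measure $O(L\rho)$ from $E$. For the second, discard the points within distance $1$ of some $\operatorname{Re}\zeta$, a set of measure at most $2D$. At the other points, the sum in (6) is at most $2\sum_\zeta|x-\operatorname{Re}\zeta|^{-1}$, whose integral over those points is $O(D\log L)$. Markov's inequality gives

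$$|E\setminus E'|\ll Lr^{-1/2}\log r.$$

Let $x\in E'$. On $[x,x+\rho]$ we have $|R|\le|f|+|T|\le3r$. By (6) and the product rule, $|R^{(s)}|\le3r\cdot r^{-s/2}$ there. Hence, for $0\le i<j$,

$$|(\tau-1)^sT(x+i/r)|\le2^se^{-r}+3r\cdot r^{-3s/2}<r^{-s-6j}.$$

But $(\tau-1)^sT$ has a coefficient of modulus at least $r^{-s}$, because $|z_\omega-1|\ge1/r$. After normalizing this sum, Step 1 gives $|E'|\ll L/j$. □

**Proposition 4.3.** *There is a constant $C_1\ge1$ with the following property. For every sufficiently large prime $r$ and every $N\ge r^2$, there is a space $V$ of polynomials such that $\dim V\le303r$, its nonzero elements have at most $C_1N^2/r^2$ positive zeros, and $1,\dots,N$ are all blind for $V$.*

*Proof.* Every $k\le N$ has a multiple in $]N/2,N]$, so it suffices to treat that range.

**Step 1: approximate solutions.** Let $\eta=r^{-6}$, and let $Af(x)$ be the average of $f$ over the $2r+1$ *nodes* $x+i\eta$, $|i|\le r$. The operator $A$ preserves $U$. For $|\omega|\le3$, it multiplies $\mathrm e(\omega x)$ by a number $\chi(\omega)=\chi(-\omega)\in[1/2,1]$.

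For $N/2<k\le N$, write $k/N=\omega_k+\varepsilon_k$, where $\omega_k$ is the largest element of $\Omega$ not exceeding $k/N$. Then $\omega_k\ge1/2$ and $0\le\varepsilon_k<3/r$. Put

$$g_k(x)=\frac{\cos2\pi\omega_kx}{\chi(\omega_k)}-\frac{\cos2\pi\varepsilon_kx}{\chi(\varepsilon_k)}.$$

Thus $Ag_k(x)=0$ whenever $kx/N\in\mathbb Z$.

Define $f_k\in U\setminus\{0\}$ by replacing the second cosine with its Taylor polynomial of degree $D$. On $[-2L,2L]$ we have $|2\pi\varepsilon_kx|\le38r$, and therefore

$$|f_k-g_k|\le\frac{2(38r)^{D+1}}{(D+1)!}\le2e^{-D}\le\delta:=e^{-2r}.\tag{7}$$

**Step 2: local coordinates.** Put $Q=\lceil N/L\rceil\le2N/L$. The Farey dissection of order $Q$ partitions $[0,1]$ into intervals, called *arcs*, indexed by the reduced fractions $a/n\in\mathcal F_Q$. On the arc of $a/n$ we have $|nt-a|\le1/Q$. There are at most $2n$ arcs with denominator $n$.

For $t\in\mathcal F_N\setminus\{0\}$ in the arc of $a/n$, put

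$$x_t=N(nt-a)\in[-L,L].$$

Let $q$ be the reduced denominator of $t$, and let $\mathcal K_t$ be the set of multiples of $q$ in $]N/2,N]$. If $k\in\mathcal K_t$, then $kx_t/N$ is an integer. By (7),

$$|Af_k(x_t)|\le\delta\qquad(k\in\mathcal K_t).\tag{8}$$

**Step 3: exact solutions.** We define $X_t\in U^*$ so that $X_t(f_k)=0$ for all $k\in\mathcal K_t$. There are three types of points.

*Type 0: $q\le3N/r$ or $n<N/L^2$.* Set $X_t=0$. Points of $\mathcal F_N$ are $N^{-2}$-separated, and an arc has length at most $2/(nQ)$. So the number of points of this type is at most

$$\frac{9N^2}{r^2}+\sum_{n<N/L^2}2n\Big(1+\frac{2N^2}{nQ}\Big)\ll\frac{N^2}{L}.\tag{9}$$

At every other point, $|\mathcal K_t|<r$. Moreover, the $\omega_k$ with $k\in\mathcal K_t$ are distinct, since $q/N>3/r$.

*Type 1: not of type 0, and $q>Nr^{-7/8}$.* We take for $X_t$ a convex combination of the evaluations at the nodes around $x_t$. By Gordan's theorem of the alternative, a suitable combination exists unless some

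$$f=\sum_{k\in\mathcal K_t}\lambda_kf_k,\qquad\max|\lambda_k|=1,$$

is positive at all these nodes.

Suppose that there is such an $f$. By (8), it is at most $(2r+1)r\delta$ at every node. By (7), the function $g=\sum\lambda_kg_k$ satisfies $|g|\le4r^2\delta$ at every node.

Choose $k$ with $|\lambda_k|=1$. The coefficient of $\mathrm e(\omega_kx)$ in $g$ has modulus at least $1/2$. There are $J<4r^{7/8}$ other frequencies $\omega$ in $g$, each at distance between $1/r$ and $2$ from $\omega_k$. Let $\tau_\eta$ be the shift by $\eta$. Apply $\prod_\omega(\tau_\eta-\mathrm e(\omega\eta))$ to $g$, the product being over these other frequencies, and evaluate at the first node. We obtain

$$\tfrac12(4\eta/r)^J\le2^J\cdot4r^2\delta.$$

This implies $r^{-7J}\le8r^2e^{-2r}$, which is false for large $r$. So $X_t$ exists.

*Type 2: all remaining points.* Set

$$X_t(f)=Af(x_t)-\sum_{k\in\mathcal K_t}2\chi(\omega_k)\,Af_k(x_t)\operatorname{Re}\gamma_{\omega_k}(f).$$

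Since the $\omega_k$ are distinct, $X_t(f_k)=0$ for $k\in\mathcal K_t$. By (8) and the inequality $[f]\le2[Af]$,

$$|X_t(f)-Af(x_t)|\le2r\delta[f]\le e^{-r}[Af].\tag{10}$$

**Step 4: sign changes.** Fix $f\in U\setminus\{0\}$. Call a point $t$ of type 2 *critical* if $[f]>0$ and $|Af(x_t)|\le e^{-r}[Af]$.

Points of type 2 have denominators at most $Nr^{-7/8}$. Within an arc of denominator $n$, their coordinates $x_t$ are therefore $nr^{7/4}/N$-separated. By Lemma 4.2 applied to $Af$, the number of critical points in this arc is

$$\ll L+Lr^{-1/4}\cdot\frac{N}{nr^{7/4}}=L+\frac Nn.$$

Summing over the arcs, the number of critical points is

$$\ll Q^2L+NQ\ll N^2/L.\tag{11}$$

Call $t$ *regular* if it is neither of type 0 nor critical. At a regular point, $X_t(f)$ has the same sign, zero included, as a convex combination of the values of $f$ at the nodes. This holds by definition for type 1 and by (10) for type 2. By continuity, $X_t(f)$ has the sign of $f(x'_t)$ for some $x'_t$ with $|x'_t-x_t|\le r^{-5}$.

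Within an arc containing regular points, the coordinates $x_t$ are separated by at least $n/N\ge r^{-4}$. So the $x'_t$ increase strictly with $t$. Suppose that consecutive fractions $t<t'$ in one arc are both regular and $X_t(f)X_{t'}(f)\le0$. Then $f$ has a zero in $[x'_t,x'_{t'}]$. Each zero is used at most twice, so (4) allows at most $62L$ such pairs per arc.

Every other consecutive pair either lies in two different arcs or contains a point counted in (9) or (11). There are $O(Q^2)$ arcs. Hence the count in (3) is at most $C_1N^2/L$, with $C_1$ absolute. For large $r$ this is less than $|\mathcal F_N|-2$, since $|\mathcal F_N|\gg N^2$.

Apply Lemma 4.1 and let $V=\{(\Theta f)':f\in U\}$. For $N/2<k\le N$, the nonzero polynomial $\Theta f_k$ vanishes at $0$. It also vanishes at every other $t\in\Gamma_k$, because $k\in\mathcal K_t$. So $k$ is blind for $V$. □

*Proof of Theorem 1.2.* Let $V\in\mathcal V(m,d)$. By Rolle's theorem, the primitive of a nonzero element of $V$ has at most $d+1$ zeros in $[0,1]$. Lemma 2.1 and Proposition 3.3 give $\kappa(m,d)\ll m\sqrt d$. Together with Proposition 2.2, this is the upper bound.

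For the lower bound, put $\rho=\min\{m/303,\sqrt{d/C_1}\}$. Suppose first that $\rho$ exceeds a sufficiently large constant. Choose a prime $r\in[\rho/2,\rho]$ and set $N=\lfloor r\sqrt{d/C_1}\rfloor\ge r^2$. The space in Proposition 4.3 belongs to $\mathcal V(m,d)$, so Lemma 2.1 gives

$$\kappa(m,d)>N\gg\min\{d,m\sqrt d\}.$$

If $\rho$ is bounded by that constant, then $\min\{d,m\sqrt d\}\ll\sqrt d<\kappa(1,d)\le\kappa(m,d)$ by Proposition 2.2. In both cases the extremal space consists of polynomials, and Lemma 2.1 supplies the required $F$ and $G$. □

**Remark 4.4.** We have not computed the constants in Theorem 1.2. Also, the polynomials of Proposition 4.3 have few positive zeros but very large degree. Whether the order $m\sqrt d$ is attained by polynomials of degree at most $d$, throughout the range $m\le\sqrt d$, is left open.
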